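# Partial Optimal Transport in $\widetilde{\mathcal O}(n^{3/2})$ Quantum Time with a Sparse Interior Point Solver

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers the complexity of Partial Optimal Transport (POT) between two measures on $n$ points. Recent combinatorial and sparse solvers reach additive error $\varepsilon$ in time $\mathcal O(n^2/\varepsilon^2)$ and $\mathcal O(n^{2.5}/\varepsilon)$, and flow algorithms take nearly quadratic time, which is classically optimal. We give a quantum algorithm that returns an exactly feasible $\varepsilon$-approximate plan with at most $2n-1$ nonzero entries in time $n^{3/2}\log^{\mathcal O(1)}(n/\varepsilon)$, for arbitrary costs and marginals. This removes the factor $\varepsilon^{-3}$ from the previous quantum bound for transport and matches the quantum lower bound up to logarithmic factors. Integer instances, including the assignment problem, are solved exactly within the same bound.**

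## I. Introduction

Optimal Transport (OT) [1] asks for the cheapest way to move one measure onto another of equal mass. Partial Optimal Transport (POT) moves only a prescribed amount, which suits data with outliers or unequal totals [2]. Nguyen et al. [3] gave feasible POT solvers with additive error $\varepsilon$, the fastest running in time $\widetilde{\mathcal O}(n^2/\varepsilon)$. The paper [4], our starting point, gave a combinatorial solver with complexity $\mathcal O(n^2/\varepsilon^2)$ and a sparsity-promoting solver with complexity $\mathcal O(n^{2.5}/\varepsilon)$. An accelerated Sinkhorn method takes $\widetilde{\mathcal O}(n^{7/3}/\varepsilon^{5/3})$ [5]. Since POT is a minimum-cost flow problem, the algorithms of [6, 7] solve it in time $\widetilde{\mathcal O}(n^2)$. No polynomial improvement is possible classically: even for balanced OT and a small constant $\varepsilon$, one must read $\Omega(n^2/\log^2 n)$ costs [8].

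Quantum algorithms are not subject to this limit. Augustino et al. [8], whose result is closest to ours, construct an OT plan with $\widetilde{\mathcal O}(n/\varepsilon^2)$ entries using $\widetilde{\mathcal O}(n^{3/2}/\varepsilon^3)$ queries. This is subquadratic only for $\varepsilon\gg n^{-1/6}$. They also prove that a plan with $n\,\mathrm{polylog}\,n$ entries requires $\Omega(n^{3/2}/\log n)$ quantum queries at small constant $\varepsilon$. For exact solutions, $\widetilde{\mathcal O}(n^{3/2})$ queries suffice for unweighted bipartite matching [9], and $\widetilde{\mathcal O}(n^{11/6})$ queries are reported for assignment [10]. Neither is a bound on time. Apers and Gribling [11] speed up the individual steps of an interior point method, and ask whether the quantum work can be amortized across steps. We do this for transport.

Our contributions are the following:

- We give CapPOT, a quantum solver for POT with running time $n^{3/2}\log^{\mathcal O(1)}(n/\varepsilon)$, including all classical computation. By [8], this is optimal up to logarithmic factors.
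- The output is exactly feasible and has at most $2n-1$ nonzero entries. For integer data we obtain an optimal plan.
- We show that an interior point method with $\widetilde{\mathcal O}(\sqrt n)$ steps can satisfy all $\Theta(n^2)$ dual constraints while only ever placing weight on $\widetilde{\mathcal O}(n)$ sampled ones.

Several ingredients are borrowed. Weighted path following with an exponential potential is due to Lee and Sidford [12], and raising weights to control the steps goes back to Mądry [13]. Constraint sampling follows Clarkson [14]. Handling $4^j$ coordinates every $2^j$ steps is the schedule of robust interior point methods [6, 15]. Quantum search over a sketch of effective resistances comes from Apers and de Wolf [16].

## II. Preliminaries

### A. Notation

For a positive definite $\mathbf L$, let $\|\mathbf z\|_{\mathbf L}^2=\mathbf z^\top\mathbf L\mathbf z$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the semidefinite order is $\preceq$, and $\boldsymbol\chi_v$ is a standard basis vector. The notation $\widetilde{\mathcal O}$ hides a fixed power of $\log(n/\varepsilon)$. Constants in $\mathcal O$ are absolute.

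### B. Partial Optimal Transport Formulation

The input consists of marginals $\mathbf r,\mathbf c\in\mathbb R^n_+$, a mass $0\le s\le\min\{\|\mathbf r\|_1,\|\mathbf c\|_1\}$ and costs $\mathbf C\ge0$. After rescaling, $\mathbf C\in[0,1]^{n\times n}$, $\|\mathbf r\|_1,\|\mathbf c\|_1\le1$ and $\varepsilon\le1/2$. Let OPT be the minimum of $\langle\mathbf C,\mathbf X\rangle$ over
$$\mathcal U=\{\mathbf X\ge0:\ \mathbf X\mathbf 1\le\mathbf r,\ \mathbf X^\top\mathbf 1\le\mathbf c,\ \mathbf 1^\top\mathbf X\mathbf 1=s\}.$$

*Definition 1:* An $\varepsilon$-approximate plan is an $\mathbf X\in\mathcal U$ with $\langle\mathbf C,\mathbf X\rangle\le\mathrm{OPT}+\varepsilon$.

As in [2], add a dummy source and a dummy sink. There are then $d=2n+2$ nodes, with supplies
$$\mathbf b=(\mathbf r,\ \|\mathbf c\|_1-s,\ -\mathbf c,\ s-\|\mathbf r\|_1),\qquad\|\mathbf b\|_1\le4.$$
We use a set $E$ of $m=\mathcal O(n^2)$ arcs, each with a vector $\mathbf a_e$ and a cost $\kappa_e$.

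- A *transport arc* joins each source $i$ to each sink $j$, unless both are dummies. It has $\mathbf a_e=\boldsymbol\chi_i-\boldsymbol\chi_j$ and cost $C_{ij}$, or cost $0$ if one end is a dummy.
- Each node $v$ has two *penalty arcs*, with $\mathbf a_e=\pm\boldsymbol\chi_v$ and cost $2$.

The slacks of $\mathbf y\in\mathbb R^d$ are $\sigma_e=\kappa_e-\mathbf a_e^\top\mathbf y$. Every plan in $\mathcal U$ extends to a flow $\mathbf x\ge0$ of the same cost with $\sum_ex_e\mathbf a_e=\mathbf b$. Therefore
$$\boldsymbol\sigma\ge0\quad\Longrightarrow\quad\mathbf b^\top\mathbf y\le\mathrm{OPT}\ \text{ and }\ \|\mathbf y\|_\infty\le2.\tag{1}$$

*Remark 2.1:* We use the QRAM model of [11, 16]. Entries of $\mathbf C$ can be queried in superposition, and memory is written classically and read in superposition. Time counts queries, gates, memory accesses and classical operations. Input numbers have $\widetilde{\mathcal O}(1)$ bits.

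## III. Quantum Algorithm for Approximating the POT

### A. Preliminaries of the Subroutines

Let $\Lambda=\lceil K_0\log(n/\varepsilon)\rceil$ for a large constant $K_0$, and set
$$\gamma=\Lambda^{-4},\quad\lambda=\Lambda^6,\quad\eta=\lambda^{-3},\quad\beta=6\Lambda\gamma,\quad H=2\Lambda^2+1,\quad W=d/\eta^4.$$
Let $T=2^J$ be the least power of two that is at least $4\Lambda\sqrt d/\eta^4$, so that $T=\widetilde{\mathcal O}(\sqrt n)$. We choose $K_0$ so that $\Lambda$ is large compared with every absolute constant below, and
$$2^\Lambda\ge m+2T+4W/(\varepsilon\eta^2).$$

*Theorem 3.1 (Known results):*

- **(a)** [17, 18] Consider a connected graph with $\widetilde{\mathcal O}(n)$ edges and weights in $2^{\pm\widetilde{\mathcal O}(1)}$. In time $\widetilde{\mathcal O}(n)$ one can solve a Laplacian system to relative error $2^{-\widetilde{\mathcal O}(1)}$. In the same time one can build a *sketch*, from which every effective resistance is computed deterministically, within a factor $e^{\pm\eta/2}$, in time $\widetilde{\mathcal O}(1)$. By repetition, the failure probability is at most $2^{-3\Lambda}$.
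- **(b)** [19] Suppose a quantum circuit outputs a marked element with unknown probability $p>0$. Amplitude amplification finds one with an expected $\mathcal O(p^{-1/2})$ uses of the circuit, its inverse and the marking test.
- **(c)** [20] Suppose a sum of independent positive semidefinite $d\times d$ matrices has mean $\mathbf M$, and each summand is deterministic or $\preceq\mathbf M/\rho$. For $0<\xi<1$, the sum lies between $(1\pm\xi)\mathbf M$ except with probability $2de^{-\xi^2\rho/3}$.

We need two further routines. The first samples from a set whose membership test is slow, given a superset whose test is fast.

*Lemma 1 (SAMPLE):* Let $S\subseteq V\subseteq E$, with membership in $V$ decidable in time $\widetilde{\mathcal O}(1)$ and in $S$ in time $\widetilde{\mathcal O}(T)$. Given an integer $K\ge1$ and $\mu\in(0,1]$, SAMPLE$(V,S,K,\mu)$ returns $F\subseteq S$ with $|F|\le K$ in time
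$$\widetilde{\mathcal O}\big(\sqrt{mK}+KT/\sqrt\mu\big).$$
Conditioned on its size, $F$ is a uniformly random subset of $S$. If $|S|\ge\mu|V|$, then $|F|=\min\{K,|S|\}$ except with probability $2^{-3\Lambda}$.

*Lemma 2 (ROUND):* Given $\mathbf x\in\mathbb R_+^E$ with $\widetilde{\mathcal O}(n)$ nonzero entries, ROUND$(\mathbf x)$ takes time $\widetilde{\mathcal O}(n)$ and returns $\mathbf X\in\mathcal U$ with at most $2n-1$ nonzero entries and
$$\langle\mathbf C,\mathbf X\rangle\le\boldsymbol\kappa^\top\mathbf x+2\Big\|\sum_ex_e\mathbf a_e-\mathbf b\Big\|_1.$$

### B. CapPOT: Path Following with Sampled Caps

A *state* $(\mathbf y,\mathbf w,t)$ consists of a point with positive slacks, weights $\mathbf w\in\mathbb R^E_+$ that are positive on the penalty arcs, and $t>0$. The barrier $-t\mathbf b^\top\mathbf y-\sum_ew_e\log\sigma_e$ has gradient and Hessian
$$\nabla=\sum_e\frac{w_e\mathbf a_e}{\sigma_e}-t\mathbf b,\qquad\mathbf L=\sum_e\frac{w_e\mathbf a_e\mathbf a_e^\top}{\sigma_e^2}.$$
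For every arc, including those of weight zero, put
$$h_e=\frac{\mathbf a_e^\top\mathbf L^{-1}\mathbf a_e}{\sigma_e^2},\qquad\phi_e=\max\{0,\log(2h_e)\},\qquad\omega_e=w_e+\frac1m.$$
A move of unit $\mathbf L$-norm changes $\sigma_e$ by a fraction at most $\sqrt{h_e}$. Short steps are therefore safe while all the *heights* $\phi_e$ are small.

*Definition 2:* A state is *regular* if $\max_eh_e\le1$, $\|\nabla\|_{\mathbf L^{-1}}\le\eta^{3/2}$ and $\|\mathbf w\|_1\le W$.

Regard the penalty arcs as edges to a ground vertex. Then $\mathbf L$ is a grounded Laplacian and $\mathbf a_e^\top\mathbf L^{-1}\mathbf a_e$ is an effective resistance. At each time $k$ we store $\mathbf y$ and a sketch. Substituting the sketch into the definition of $\phi_e$ gives an estimate $\tilde\phi_e(k)$, within $\eta$ of $\phi_e(k)$, that can be evaluated in time $\widetilde{\mathcal O}(1)$.

The algorithm samples arcs that have recently risen and gives each a *cap* $\theta_e$ on its height. An *$i$-excursion* is an arc together with a maximal time interval on which $\tilde\phi_e\ge i\beta$. For $l\ge i$, its *$l$-passage* is the first time in that interval with $\tilde\phi_e\ge l\beta$, if there is one. Define
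$$\begin{aligned}V_i(k)&=\{e:\tilde\phi_e(k)\ge i\beta\},\\ S_{i,l,j}(k)&=\{e\in V_i(k):\text{its current $i$-excursion has its $l$-passage in }(k-2^j,k]\}.\end{aligned}$$
Membership in the second set is decided in time $\widetilde{\mathcal O}(T)$ by reading the stored sketches. Only finite caps and nonzero weights are kept in memory.

---
**Algorithm 1** CapPOT

**Input:** marginals $\mathbf r,\mathbf c$; costs $\mathbf C$; mass $s$; accuracy $\varepsilon$

1. Set $y_v=-\frac12$ at sources and $y_v=\frac12$ at sinks. Set $w_e=8\sigma_e$ on penalty arcs and $w_e=0$ elsewhere. Set $t=\eta^2$ and all $\theta_e=\infty$.
2. **For** $k=0,\dots,T-1$, perform lines 3–7.
3. Store $\mathbf y$ and a sketch of $\mathbf L$.
4. For all $1\le i\le l\le H$ and $0\le j<J$ with $2^j\mid k$, draw
$$F=\text{SAMPLE}\big(V_i(k),S_{i,l,j}(k),K_j,\mu_j\big),\qquad K_j=4^j\Lambda^{26},\quad\mu_j=\frac{2^j}{16\Lambda T},$$
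and set $\theta_e\leftarrow\min\{\theta_e,\tilde\phi_e(k)+2\gamma\}$ for $e\in F$.
5. Let $A=\{e:\tilde\phi_e(k)\ge\theta_e-\gamma\}$. Put $u_e=\nu e^{\lambda(\tilde\phi_e(k)-\theta_e)}/\omega_e$ on $A$ and $u_e=0$ elsewhere. If $A\neq\emptyset$, choose $\nu>0$ by binary search so that
$$\eta^2/8\le\sum_e\frac{u_e^2}{\omega_e+u_e}\le\eta^2.\tag{2}$$
6. Put $\mathbf w^+=\mathbf w+\mathbf u$ and $t^+=t(1+\eta^4/\sqrt d)$. With $\mathbf L$ from line 3, find $\boldsymbol\Delta$ such that $\|\boldsymbol\Delta-\mathbf L^{-1}\nabla(\mathbf y,\mathbf w^+,t^+)\|_{\mathbf L}\le\eta^2$.
7. Move to the state $(\mathbf y-\boldsymbol\Delta,\mathbf w^+,t^+)$.
8. In the final state, find $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|_{\mathbf L}\le\frac12$ and $\|\nabla-\mathbf L\boldsymbol\Delta\|_1\le t\varepsilon/8$, and put
$$x_e=\frac{w_e}{t\sigma_e}\Big(1-\frac{\mathbf a_e^\top\boldsymbol\Delta}{\sigma_e}\Big).\tag{3}$$

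**Output:** ROUND$(\mathbf x)$

---

*Theorem 3.2:* With probability at least $1-1/(10n)$, CapPOT returns an $\varepsilon$-approximate plan, as a classical list of at most $2n-1$ entries, in time
$$n^{3/2}\log^{\mathcal O(1)}(n/\varepsilon).$$

*Corollary 3.3:* Suppose that, before rescaling, $s$ is an integer and the entries of $\mathbf r,\mathbf c,\mathbf C$ are integers in $[0,Q]$. Then an optimal plan can be found with the same probability in quantum time $n^{3/2}\log^{\mathcal O(1)}(2nQ)$.

We outline the argument here and give complete proofs in the Appendix. Lemmas 3 and 4 assume that the calls to Theorem 3.1(a) succeed. A superscript $+$ denotes a value after the step.

*Proof sketch:*

*Step 1:* Adding weight changes the Hessian and also moves the point. We show that, to first order, the combined effect does not raise the $\mathbf u$-weighted sum of heights.

*Lemma 3:* Consider an iteration that starts in a regular state. Let $\alpha_e=\sigma_e^+/\sigma_e-1$ and $\delta_e=\log(h_e^+/h_e)$. Then:

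- **(a)** $\|\boldsymbol\alpha\|_\infty,\|\boldsymbol\delta\|_\infty=\mathcal O(\eta)$, and $\sum_e\omega_e^+\alpha_e^2+\sum_{e\in A}\omega_e^+\delta_e^2=\mathcal O(\eta^2)$.
- **(b)** $\|\nabla^+\|_{(\mathbf L^+)^{-1}}=\mathcal O(\eta^2)$ and $\|\mathbf u\|_1\le4\eta\sqrt d$.
- **(c)** $\sum_eu_e\delta_e\le\mathcal O(\eta^{5/2})$.

*Step 2:* A potential argument then shows that the caps are respected.

*Lemma 4:* As long as the states are regular, $\phi_e\le\theta_e$ for every arc.

*Step 3:* We count the possible futures of the heights. A *slow path* of length $\tau$ is a sequence of regular states at times $0,\dots,\tau$, with nondecreasing weights, in which every step satisfies
$$\sum_e\Big[\big(\sqrt{\omega_e^+}-\sqrt{\omega_e}\big)^2+\omega_e^+\log^2(\sigma_e^+/\sigma_e)\Big]\le1.\tag{4}$$

*Lemma 5:* Fix a regular state and a power of two $\tau\le T$. There is a family $\mathcal F$ of at most $\exp(\tau^2\Lambda^{24})$ functions with the following property. For every slow path of length $\tau$ from that state, some $\phi^*\in\mathcal F$ satisfies $|\phi_e(k)-\phi_e^*(k)|\le\gamma$ for all $e$ and $k$.

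*Step 4:* By a union bound over $\mathcal F$, capping $\widetilde{\mathcal O}(\tau^2)$ random arcs of a set holds down most of that set for $\tau$ steps. Applying this at every level and time scale holds down every arc.

*Lemma 6:* With probability at least $1-2^{2-\Lambda}$, the following holds for all $k^*<T$. If the states at times $0,\dots,k^*$ are regular, then the calls to Theorem 3.1(a) in those iterations succeed and $\max_e\tilde\phi_e(k^*)<1/4$.

*Step 5:* Hence all states are regular, and the final one yields a nearly optimal flow. Sampling costs $\widetilde{\mathcal O}(T\sqrt m+T^3)$ in total and caps $\widetilde{\mathcal O}(T^2)$ arcs, which gives the time bound. ■

## IV. Conclusions and Future Works

We have determined the quantum time complexity of computing a sparse partial transport plan, up to a power of $\log(n/\varepsilon)$. The result does not improve the classical $\widetilde{\mathcal O}(n^2)$ bound. It is also purely theoretical, since it assumes QRAM and the power of the logarithm is large. Natural next questions are whether the $\widetilde{\mathcal O}(n^{3/2})$ memory holding past sketches can be reduced, and whether the quadratically regularized problem of [4] can be solved to high accuracy in the same time.

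## V. Appendix: Proofs of Theorems and Lemmas

### A. Proof of Lemma 1

Pad $E$ so that $m$ is a power of two. For $g\in\{0,1,2,4,\dots\}$ with $g\le\sqrt m$, let $\mathcal A_g$ apply $g$ Grover iterations for $V$ to the uniform superposition. It outputs an element of $V$ with probability $\sin^2((2g+1)\vartheta)$, where $\sin^2\vartheta=|V|/m$, and all elements of $V$ are equally likely. Consecutive values of $2g+1$ differ by a factor at most $3$. So if $V\ne\emptyset$, some $g=\mathcal O(\sqrt{m/|V|})$ makes this probability at least $1/4$.

Start with $F=\emptyset$. A *run* repeatedly amplifies $\mathcal A_g$ with marked set $S\setminus F$ and adds the element found to $F$. It stops when $|F|=K$ or when its time budget expires. Perform $3\Lambda$ runs for each $g$, keeping $F$ between runs. The procedure treats the elements of $S$ symmetrically, so $F$ is uniform given its size.

The case $S=\emptyset$ is trivial. Suppose $|S|\ge\mu|V|>0$, and let $K'=\min\{K,|S|\}$. For the good $g$, Theorem 3.1(b) bounds the expected time to reach $|F|=K'$ by $\widetilde{\mathcal O}(1)$ times
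$$\Big(\sqrt{\tfrac m{|V|}}+T\Big)\sum_{q<K'}\sqrt{\tfrac{|V|}{|S|-q}}\le\Big(\sqrt{\tfrac m{|V|}}+T\Big)\,2K'\sqrt{\tfrac{|V|}{|S|}}\le2\sqrt{mK}+\frac{2KT}{\sqrt\mu}.$$
Set the budget to twice the resulting bound. Each of the $3\Lambda$ runs with the good $g$ then succeeds with conditional probability at least $1/2$. ■

### B. Proof of Lemma 2

We trim and refill, as in [3, 8]. Let $R$ be the $\ell_1$ violation of the node equations by the transport arcs alone. It is at most $\|\sum_ex_e\mathbf a_e-\mathbf b\|_1$ plus the total flow on penalty arcs.

Let $\mathbf X^0$ be the flow between non-dummy nodes. Summing the equations of the real sources and subtracting the inflow of the dummy sink shows that $\mathbf X^0$ has mass at least $s-R$. Its row and column sums exceed $\mathbf r$ and $\mathbf c$ by at most $R$ in total. Lower entries to remove these excesses, which leaves mass at least $s-2R$.

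If the mass exceeds $s$, lower entries further. Otherwise, greedily pair rows and columns with spare capacity until the mass is $s$. This adds at most $2n$ entries and cost at most $2R$. Since penalty arcs cost $2$, the stated bound follows.

Finally, insert the entries one at a time into a forest on the $2n$ rows and columns. When an entry closes a cycle, shift mass alternately around it, in a direction that does not raise the cost, until some entry vanishes, and delete that entry. Row and column sums are preserved. Dynamic trees [21] take $\mathcal O(\log n)$ amortized operations per entry, and the final forest has at most $2n-1$ edges. ■

### C. Proof of Lemma 3

Caps are at least $2\gamma$, so every $e\in A$ has $\phi_e\ge\gamma-\eta>0$ and hence $h_e\ge1/2$.

Put $\mathbf v_e=\mathbf L^{-1/2}\mathbf a_e/\sigma_e$. Then $\|\mathbf v_e\|^2=h_e\le1$ and $\sum w_e\mathbf v_e\mathbf v_e^\top=\mathbf I$, so $\sum\omega_e\mathbf v_e\mathbf v_e^\top\preceq2\mathbf I$. If $u_e\le\omega_e$, then $\omega_e^+\le2\omega_e$. The other arcs have $\omega_e^+\le4u_e^2/\omega_e^+$, which sums to at most $4\eta^2$ by (2). Thus $\sum\omega_e^+\mathbf v_e\mathbf v_e^\top\preceq5\mathbf I$.

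Write $\|\mathbf f\|_+^2=\sum\omega_e^+f_e^2$. For symmetric $\mathbf M$ we have $|\mathbf v_e^\top\mathbf M\mathbf v_e|\le\|\mathbf M\mathbf v_e\|$, and so
$$\sum\omega_e^+\langle\mathbf v_e,\mathbf z\rangle^2\le5\|\mathbf z\|^2,\qquad\sum\omega_e^+(\mathbf v_e^\top\mathbf M\mathbf v_e)^2\le5\|\mathbf M\|_F^2.\tag{5}$$
By duality,
$$\Big\|\sum\omega_e^+f_e\mathbf v_e\Big\|\le\sqrt5\|\mathbf f\|_+,\qquad\Big\|\sum\omega_e^+f_e\mathbf v_e\mathbf v_e^\top\Big\|_F\le\sqrt5\|\mathbf f\|_+.\tag{6}$$
The same inequalities hold with $w_e$ in place of $\omega_e^+$ and $1$ in place of $5$. Condition (2) gives $\|(u_e/\omega_e^+)_e\|_+\le\eta$. Also $\sum_A\omega_e^+\le2\sum\omega_e^+h_e\le10d$, so Cauchy–Schwarz gives $\|\mathbf u\|_1\le4\eta\sqrt d$.

*The move.* We have $\|t\mathbf b\|_{\mathbf L^{-1}}\le\|\sum w_e\mathbf v_e\|+1\le\sqrt W+1$, so $\|(t^+-t)\mathbf b\|_{\mathbf L^{-1}}\le2\eta^2$. Hence
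$$\mathbf z:=\mathbf L^{1/2}\boldsymbol\Delta=\sum u_e\mathbf v_e+\mathcal O(\eta^{3/2}),\qquad\|\mathbf z\|=\mathcal O(\eta).\tag{7}$$
Since $\alpha_e=\langle\mathbf v_e,\mathbf z\rangle$, the claims on $\boldsymbol\alpha$ follow. In particular, the new slacks are positive.

*The gradient and Hessian.* Expand
$$\frac{w_e^+}{1+\alpha_e}=w_e^+-w_e\alpha_e+\omega_e^+f_e,\qquad\frac{w_e^+}{(1+\alpha_e)^2}=w_e+u_e-2w_e\alpha_e+\omega_e^+f_e'.$$
Here $|f_e|,|f'_e|\le\mathcal O(\eta)(|\alpha_e|+u_e/\omega_e^+)$, so $\|\mathbf f\|_+,\|\mathbf f'\|_+=\mathcal O(\eta^2)$. Since $\sum w_e\alpha_e\mathbf v_e=\mathbf z$, line 6 and (6) give
$$\mathbf L^{-1/2}\nabla^+=\mathbf L^{-1/2}\nabla(\mathbf y,\mathbf w^+,t^+)-\mathbf z+\mathcal O(\eta^2)=\mathcal O(\eta^2).$$

Let $\mathbf U=\sum u_e\mathbf v_e\mathbf v_e^\top$ and $\mathbf B=\sum w_e\alpha_e\mathbf v_e\mathbf v_e^\top$. By (6), $\|\mathbf U\|_F=\mathcal O(\eta)$, and by its version for $\mathbf w$, $\|\mathbf B\|_F\le\|\mathbf z\|$. Up to Frobenius error $\mathcal O(\eta^2)$, the matrix $\mathbf L^{-1/2}\mathbf L^+\mathbf L^{-1/2}$ equals $\mathbf I+\mathbf U-2\mathbf B$. Its inverse is therefore $\mathbf I+\mathbf D$, where
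$$\|\mathbf D-(2\mathbf B-\mathbf U)\|_F=\mathcal O(\eta^2),\qquad\|\mathbf D\|_F=\mathcal O(\eta).$$
This completes (b). Moreover,
$$\delta_e=\log\big(1+\mathbf v_e^\top\mathbf D\mathbf v_e/h_e\big)-2\log(1+\alpha_e).$$
Together with (5) and $h_e\ge1/2$ on $A$, this gives (a).

*The weighted sum.* We have $\delta_e\le\mathbf v_e^\top\mathbf D\mathbf v_e/h_e-2\alpha_e+2\alpha_e^2$, and $\sum u_e\alpha_e^2\le\|\boldsymbol\alpha\|_\infty\,\eta\,\|\boldsymbol\alpha\|_+=\mathcal O(\eta^3)$. Let $\mathbf U'=\sum(u_e/h_e)\mathbf v_e\mathbf v_e^\top$. Then $0\preceq\mathbf U'\preceq2\mathbf U$, so $\langle\mathbf U',\mathbf U\rangle\ge\frac12\|\mathbf U'\|_F^2$ and $\|\mathbf U'\|_F=\mathcal O(\eta)$. Using (7),
$$\begin{aligned}\sum u_e\delta_e&\le\langle\mathbf U',2\mathbf B-\mathbf U\rangle-2\|\mathbf z\|^2+\mathcal O(\eta^{5/2})\\&\le-\tfrac12\big(\|\mathbf U'\|_F-2\|\mathbf z\|\big)^2+\mathcal O(\eta^{5/2}).\end{aligned}$$
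This proves (c). ■

### D. Proof of Lemma 4

Let $g_e=e^{\lambda(\phi_e-\theta_e)}/\omega_e$ and $\Psi=\sum_eg_e$. Initially $\Psi=0$. Consider one iteration.

An arc outside $A$ ends the iteration with $\phi_e^+\le\theta_e-\gamma/2$, by Lemma 3(a). These arcs contribute at most $m^2e^{-\Lambda^2/2}\le2^{-3\Lambda}$ to $\Psi^+$. They include every arc whose cap was just lowered.

For $e\in A$, the height is positive before and after the step, so it changes by exactly $\delta_e$. Thus
$$g_e^+=g_ee^{\lambda\delta_e}(1-u_e/\omega_e^+),\qquad\nu g_e=(1+\mathcal O(\lambda\eta))u_e.$$
By (2) and Lemma 3(a), $\sum u_e|\delta_e|=\mathcal O(\eta^2)$. Lemma 3(c) now shows, for nonempty $A$, that
$$\begin{aligned}\nu\sum_A(g_e^+-g_e)&\le\lambda\sum u_e\delta_e+\mathcal O(\lambda^2\eta)\sum u_e|\delta_e|-\frac12\sum\frac{u_e^2}{\omega_e^+}\\&\le\mathcal O(\lambda\eta^{5/2}+\lambda^2\eta^3)-\frac{\eta^2}{16}.\end{aligned}$$
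This is negative because $\eta=\lambda^{-3}$. Hence $\Psi\le T2^{-3\Lambda}$ throughout. Since $\omega_e\le2^\Lambda$, we get $e^{\lambda(\phi_e-\theta_e)}\le\omega_e\Psi<1$. ■

### E. Proof of Lemma 5

Put $\xi=\Lambda^{-5}$ and $\rho=\Lambda^2/\xi^2$. We assign short codes to slow paths so that paths with equal codes have nearly equal heights. The randomness in this proof is not part of the algorithm.

*Epochs.* Fix a slow path, and split the time line of each arc into *epochs*. An epoch starting at $k_0$ ends just before the first time $k_1$ with
$$\omega_e(k_1)>(1+\xi)\omega_e(k_0)\quad\text{or}\quad|\log(\sigma_e(k_1)/\sigma_e(k_0))|>\xi.$$
The next epoch starts at this *break* $k_1$. Call an epoch *short* unless it is all of $\{0,\dots,\tau\}$.

The reference values $\bar w,\bar\sigma$ of an epoch are $w_e(k_0),\sigma_e(k_0)$, rounded down so that $\bar w-w_e(0)$ and $\log(\bar\sigma/\sigma_e(0))$ are multiples of $\xi2^{-\Lambda}$. We have $\bar w\le W$, and by (4) each step changes $\log\sigma_e$ by at most $\sqrt m$. So an epoch and its reference values can be written with $\mathcal O(\Lambda)$ bits.

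At a break of the first kind, $\xi^2\omega_e(k_1)\le16(\sqrt{\omega_e(k_1)}-\sqrt{\omega_e(k_0)})^2$. At any other break, $\xi^2\omega_e(k_1)\le2\omega_e(k_0)\log^2(\sigma_e(k_1)/\sigma_e(k_0))$. By Cauchy–Schwarz and monotonicity of the weights, either bound is at most $16\tau$ times the contribution of $e$ to (4), summed over the steps from $k_0$ to $k_1$. Every short epoch borders a break $k_1$ with $\bar w\le\omega_e(k_1)$. Therefore
$$\sum_{\text{short epochs}}\bar w=\mathcal O(\tau^2/\xi^2).\tag{8}$$

*Sampling epochs.* Keep each epoch independently with probability $p=\min\{1,\rho\bar w\}$, and give it weight $\hat w=\bar w/p$ if it is kept. Call the outcomes for the epochs starting at time $0$ the *seed*. The distribution of the seed depends only on the initial state. Let
$$\hat{\mathbf L}(k)=\sum_{\text{kept epochs containing }k}\hat w\,\mathbf a_e\mathbf a_e^\top/\bar\sigma^2.$$
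Within an epoch, $|\bar w/\bar\sigma^2-w_e/\sigma_e^2|=\mathcal O(\xi)\,\omega_e/\sigma_e^2$. Regularity gives $\sum\omega_e\mathbf a_e\mathbf a_e^\top/\sigma_e^2\preceq2\mathbf L$. So the mean of $\hat{\mathbf L}(k)$ lies between $(1\pm\mathcal O(\xi))\mathbf L(k)$. Since $h_e\le1$, each summand that is not deterministic is $\preceq2\mathbf L(k)/\rho$.

For an epoch $P$ of arc $e$ starting at $k_0$, put $f_P(k)=(\sigma_e(k)-\sigma_e(k_0))/\bar\sigma$ for $k\in P$. Extend $f_P$ as a constant before and after $P$, so that $f_P(0)=0$. Define a vector $\mathbf Z$, indexed by kept epochs $P$ and dyadic intervals $I=[k,k']\subseteq[0,\tau]$, by
$$Z_{P,I}=\sqrt{\hat w}\,\big(f_P(k')-f_P(k)\big).$$
By (4) and Cauchy–Schwarz, $\mathbb E\|\mathbf Z\|^2=\sum_I\mathcal O(|I|^2)=\mathcal O(\tau^2)$.

By Theorem 3.1(c), (8) and Markov's inequality, the following hold together with probability at least $1/2$:

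1. $\hat{\mathbf L}(k)$ lies between $(1\pm\mathcal O(\xi))\mathbf L(k)$ for every $k$.
2. Only $\mathcal O(\rho\tau^2/\xi^2)$ short epochs are kept.
3. $\|\mathbf Z\|^2=\mathcal O(\tau^2)$.

Say that a seed *serves* the path if some outcome of the remaining choices has these properties. A random seed serves any given path with probability at least $1/2$.

*The code.* Fix a seed, a path that it serves, and such an outcome. The first part of the code lists the kept short epochs with their reference values, using $\mathcal O(\tau^2\Lambda^{23})$ bits. Together with the seed, it determines all kept epochs and all $\hat{\mathbf L}(k)$.

For $k\in P$ we have $\mathbf a_e^\top\mathbf y(k)/\bar\sigma=\kappa_e/\bar\sigma-1-f_P(k)+\mathcal O(\xi2^{-\Lambda})$. Multiplying by $\hat w\mathbf a_e/\bar\sigma$ and summing gives
$$\hat{\mathbf L}(k)\mathbf y(k)=\sum_{\text{kept }P\ni k}\frac{\hat w\,\mathbf a_e}{\bar\sigma}\Big(\frac{\kappa_e}{\bar\sigma}-1-f_P(k)+\mathcal O(\xi2^{-\Lambda})\Big).\tag{9}$$
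For any arc $e'$, put $\hat R_{e',k}=\mathbf a_{e'}^\top\hat{\mathbf L}(k)^{-1}\mathbf a_{e'}$. The numbers
$$\psi_P=\frac{\sqrt{\hat w}\;\mathbf a_{e'}^\top\hat{\mathbf L}(k)^{-1}\mathbf a_e}{\bar\sigma\,\hat R_{e',k}^{1/2}}\qquad(\text{kept }P\ni k)$$
form a unit vector, and the weights $\hat w$ in (9) sum to at most $W+m\le2^\Lambda$. Also, $\sqrt{\hat w}f_P(k)$ is the sum of $Z_{P,I}$ over a partition of $[0,k]$ into at most $\Lambda$ dyadic intervals. Hence (9) yields
$$\mathbf a_{e'}^\top\mathbf y(k)\big/\hat R_{e',k}^{1/2}=q_{e',k}-\langle\boldsymbol\psi^{e',k},\mathbf Z\rangle+\mathcal O(\xi),\qquad\|\boldsymbol\psi^{e',k}\|^2\le\Lambda.\tag{10}$$
The scalars $q_{e',k}$ and the vectors $\boldsymbol\psi^{e',k}$ are determined by the seed and the first part of the code.

The second part records a run of the perceptron algorithm [22]. Start with $\hat{\mathbf Z}=0$. While some $(e',k)$ has $|\langle\boldsymbol\psi^{e',k},\mathbf Z-\hat{\mathbf Z}\rangle|>\xi$, add $\pm(\xi/\Lambda)\boldsymbol\psi^{e',k}$ to $\hat{\mathbf Z}$, using the sign of that inner product. Record $e'$, $k$ and the sign. Each update lowers $\|\mathbf Z-\hat{\mathbf Z}\|^2$ by at least $\xi^2/\Lambda$, so this part has $\mathcal O(\tau^2\Lambda^{12})$ bits.

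*Counting.* Suppose two paths served by the same seed have the same code. Their Hessians agree within factors $1\pm\mathcal O(\xi)$. By (10), their slacks at $(e',k)$ differ by $\mathcal O(\xi)\hat R_{e',k}^{1/2}$, which is $\mathcal O(\xi)\sigma_{e'}(k)$ because $h_{e'}\le1$. Their heights therefore differ everywhere by $\mathcal O(\xi)\le\gamma$.

Now take any finite set of slow paths whose heights are pairwise more than $\gamma$ apart in the maximum norm. Some seed serves at least half of them, and these have distinct codes. So the set has at most $2^{\mathcal O(\tau^2\Lambda^{23})}\le\exp(\tau^2\Lambda^{24})$ members. The height functions of a maximal such set form $\mathcal F$. ■

### F. Proof of Lemma 6

*One sample.* Consider a call in line 4 at time $k$, in a regular state, with $S=S_{i,l,j}(k)$. Call it *dense* if $|S|\ge\mu_j|V_i(k)|$. Condition on everything before the call, and take $\mathcal F$ from Lemma 5 with $\tau=2^j$. For $\phi^*\in\mathcal F$, let
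$$D(\phi^*)=\{e\in S:\ \max_{k'}\phi_e^*(k')>\tilde\phi_e(k)+3\gamma\}.$$
By Lemma 1, a dense call hits every $D(\phi^*)$ of size greater than $|S|/(2\Lambda)$, except with probability
$$2^{-3\Lambda}+\exp\big(4^j\Lambda^{24}-K_j/(2\Lambda)\big)\le2^{1-3\Lambda}.$$
The loop makes at most $2^{2\Lambda}$ calls to SAMPLE and to Theorem 3.1(a). So with the stated probability, none of them fails while the states are regular. Assume this, fix $k^*$ as in the lemma, and discard all later times.

By (2) and Lemma 3(a), the states from time $k$ to $k+2^j$ form a slow path, where we repeat the state at $k^*$ if necessary. Let $\phi^*$ approximate this path. Every arc of $D(\phi^*)$ attains a height above $\tilde\phi_e(k)+2\gamma$, so by Lemma 4 it was not sampled. For a dense call, this forces $|D(\phi^*)|\le|S|/(2\Lambda)$.

Say that $e\in S$ *escapes* the call if $\tilde\phi_e(k')>\tilde\phi_e(k)+5\gamma$ for some $k'\in[k,k+2^j]$. Every escaping arc lies in $D(\phi^*)$. Thus at most $|S|/(2\Lambda)$ arcs escape a dense call, and fewer than $\mu_j|V_i(k)|$ escape any other call.

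*One level.* Fix $i\le H-2\Lambda$, and let $M_i=\max_{k\le k^*}|V_i(k)|$. Let $N_l$ be the number of $i$-excursions that have an $l$-passage, so that $N_i\le TM_i$.

Consider an $i$-excursion with $l$-passage $k_0$ and $(l+1)$-passage $k'$, where $i\le l<H$. Initially $\mathbf L\succeq8\mathbf I$ and $\sigma_e\ge1$, so $h_e\le1/4$ and $\tilde\phi_e(0)=0$. Hence $k_0\ge1$. Estimates change by less than $\gamma$ per step, so $\tilde\phi_e(k_0)<l\beta+\gamma$. The estimate therefore rises by more than $\beta-\gamma\ge5\Lambda\gamma$ between $k_0$ and $k'$.

Let $k_j$ be $k_0$ rounded up to a multiple of $2^j$. Then $k_j\le k_{j+1}\le k_j+2^j$ and $k_J=T>k'$. These times cut $[k_0,k']$ into at most $J\le\Lambda$ pieces, so the rise exceeds $5\gamma$ on a piece starting at some $k_j$. The excursion is still in progress at $k_j$, and $k_0\in(k_j-2^j,k_j]$. Hence its arc belongs to $S_{i,l,j}(k_j)$ and escapes that call.

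For fixed $j$, an excursion appears in at most one of the sets $S_{i,l,j}(k)$, so their sizes sum to at most $N_l$. It follows that
$$N_{l+1}\le\sum_{j<J}\Big(\frac{N_l}{2\Lambda}+\frac T{2^j}\,\mu_jM_i\Big)\le\frac{N_l}2+\frac{M_i}{16}.$$

*All levels.* Iterating $2\Lambda$ times gives
$$M_{i+2\Lambda}\le N_{i+2\Lambda}\le4^{-\Lambda}TM_i+M_i/8\le M_i/2.$$
Applying this for $i=1,1+2\Lambda,\dots$ gives $M_H\le2^{-\Lambda}m<1$. So every estimate is below $H\beta<1/4$. ■

### G. Proof of Theorem 3.2

*Regularity.* Initially $h_e\le1/4$ and $\|\mathbf w\|_1=32d$. The two penalty arcs of each node cancel in the gradient, so $\nabla=-\eta^2\mathbf b$. The initial state is thus regular.

Assume the event of Lemma 6, and suppose the states up to time $k<T$ are regular. Then $h_e(k)\le\frac12e^{1/4+\eta}<0.7$ for all $e$. By Lemma 3, the next state has positive slacks, $h_e\le1$, and gradient norm $\mathcal O(\eta^2)\le\eta^{3/2}$. Its total weight is at most $32d+4\eta\sqrt d\,T\le W$. By induction, all states are regular.

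*Accuracy.* At the end, $t\ge\eta^2e^{2\Lambda}\ge4W/\varepsilon$. Line 8 is one more Laplacian solve. Since $|\mathbf a_e^\top\boldsymbol\Delta|/\sigma_e\le\sqrt{h_e}\|\boldsymbol\Delta\|_{\mathbf L}\le1/2$, the flow (3) satisfies
$$\mathbf x\ge0,\qquad\sum x_e\sigma_e\le\frac{2W}t\le\frac\varepsilon2,\qquad\sum x_e\mathbf a_e-\mathbf b=\frac{\nabla-\mathbf L\boldsymbol\Delta}t.$$
The last vector has $\ell_1$ norm at most $\varepsilon/8$. By (1),
$$\boldsymbol\kappa^\top\mathbf x=\mathbf y^\top\sum x_e\mathbf a_e+\sum x_e\sigma_e\le\mathrm{OPT}+\frac\varepsilon4+\frac\varepsilon2.$$
Lemma 2 adds at most $\varepsilon/4$ and gives feasibility and sparsity. The total failure probability is at most $2^{3-\Lambda}\le1/(10n)$.

*Size of the numbers.* In any regular state, take (3) with $\boldsymbol\Delta=\mathbf L^{-1}\nabla$, so that $\sum x_e\mathbf a_e=\mathbf b$. The initial point $\mathbf y(0)$ has all slacks at least $1$, so
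$$\sum x_e\le\sum x_e\sigma_e(0)=\sum x_e\sigma_e+\mathbf b^\top(\mathbf y-\mathbf y(0))\le2W/t+10.$$
Thus $\sum w_e/\sigma_e\le4W+20t$, and the operator norm of $\mathbf L$ is at most $(8W+40t)/\sigma_{\min}$. Applying $h_e\le1$ to the arc of least slack gives $\sigma_{\min}\ge1/(8W+40t)=2^{-\mathcal O(\Lambda)}$. By (1), slacks are at most $5$.

By Lemma 4 and the definition of $A$, the nonzero $u_e$ in one iteration are within a factor $2^{\mathcal O(\Lambda^2)}$ of each other. By (2), they sum to at least $\eta^2/8$. So all nonzero weights lie in the range required by Theorem 3.1(a).

Numbers with $\widetilde{\mathcal O}(1)$ bits therefore suffice. Rounding $\mathbf y$ is absorbed by the tolerance in line 6, and rounding $\mathbf u$ by the factor $1+\mathcal O(\lambda\eta)$ in the proof of Lemma 4. ROUND only adds, subtracts and compares, so it is exact.

*Running time.* The number of capped arcs is at most
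$$\sum_{j<J}\frac T{2^j}H^2K_j=\widetilde{\mathcal O}(T^2)=\widetilde{\mathcal O}(n).$$
Only these arcs and the penalty arcs have positive weight. So each iteration takes time $\widetilde{\mathcal O}(n)$ outside line 4, as do line 8 and ROUND. By Lemma 1, all executions of line 4 together take
$$\sum_{j<J}\frac T{2^j}\,\widetilde{\mathcal O}\Big(2^j\sqrt m+4^jT\sqrt{T/2^j}\Big)=\widetilde{\mathcal O}\big(T\sqrt m+T^3\big)=\widetilde{\mathcal O}(n^{3/2}).\qquad■$$

### H. Proof of Corollary 3.3

Rescale the instance and apply Theorem 3.2 with $\varepsilon=\Theta(1/(nQ^2))$, small enough that the error in the original units is at most $1/2$. Restrict the problem to the support of the returned plan and the arcs at the dummy nodes. This is an integer transportation problem with $\mathcal O(n)$ arcs.

By total unimodularity, both its optimum and the original optimum are integers. They differ by at most $1/2$, so they are equal. The algorithm of [6] solves an integer minimum-cost flow problem with $N$ nodes and $M$ arcs in time $M+N^{3/2}$, up to factors polylogarithmic in $N$ and the data. Applied to the restricted problem, it returns an optimal plan within the stated time. Its failure probability can be reduced to $2^{-\Lambda}$ by repetition. ■
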